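# Ranking facts by Shapley value is hard whenever computing the values is

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are used to explain the answers to database queries, often by ranking the facts of the database. Their exact computation can be intractable. However, it was open whether some query has intractable Shapley values and yet a tractable ranking. This paper settles the question for all unions of conjunctive queries, including those with self-joins, constants and disconnected parts. First, the paper shows that deciding which of two facts has the larger Shapley value takes polynomial time if the query is safe, and is #P-hard otherwise. Ranking and exact computation are therefore polynomial-time equivalent for every such query. Second, the paper shows that comparing two SHAP scores is #P-hard, even for positive 2-DNF classifiers. The proofs adapt a cancellation between isomorphic copies that was recently used to construct misleading SHAP scores.

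## 1 Introduction

Shapley values (Shapley 1953) measure the contribution of a feature to a prediction (Lundberg and Lee 2017), and of a database fact to a query answer (Livshits et al. 2021). In both uses, the order of the values often matters more than the values themselves. As a result, heuristics and learned models have been proposed for ranking facts without computing their values (Deutch et al. 2022; Arad, Deutch, and Frost 2022).

Nevertheless, it was unknown whether ranking is ever easier than computing. Bertossi et al. (2023, Section 3.3) pose the question of "whether there are queries with intractable Shapley but tractable ranking". Two obstacles stand in the way of an answer. First, the known hardness proofs solve linear systems built from exact values, whereas a comparison returns one bit. Second, for every union of conjunctive queries (UCQ), the values have a fully polynomial randomized approximation scheme (Livshits et al. 2021). Hardness must therefore come from values that are almost tied.

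Recent work on SHAP scores suggests how to control such ties. To give a relevant feature a score of zero, Létoffé, Huang, and Marques-Silva (2024, Propositions 2 and 3) let it select between two isomorphic copies of a function, whose contributions cancel. They then modify the function without disturbing the cancellation. We use the two facts being compared as such a selector, and modify the copies far away from both facts. The easy parts of the query still cancel exactly, and one hard part leaves a tiny residue that can be written down.

This paper uses that residue to answer the question for every UCQ. First, the paper proves that polynomially many comparisons determine a #P-hard count whenever the query is unsafe in the sense of Dalvi and Suciu (2012). This yields a complete dichotomy for ranking (Proposition 6). Second, the same reduction shows that ranking features by SHAP score is #P-hard for very simple classifiers (Proposition 7).

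## 2 Preliminaries

**Databases & queries.** A database $D$ is a finite set of facts over a fixed finite schema, each fact being *endogenous* or *exogenous*. A conjunctive query (CQ) is an existentially quantified conjunction of relational atoms, which may contain constants. A UCQ is a finite disjunction of CQs. Queries are Boolean and fixed, and the input is the database. Hardness refers to deterministic polynomial-time Turing reductions.

**Lineages & components.** The *lineage* of a query $q$ on $D$ is a monotone Boolean function with one variable for each endogenous fact. It is true on a set of such facts iff that set, together with the exogenous facts, satisfies $q$. *Fixing* a fact to 0 means deleting it, and fixing it to 1 means making it exogenous.

A *minterm* is a minimal set on which the lineage is true. Two endogenous facts are *adjacent* if some minterm contains both. Paths, distances and *components* refer to this graph.

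Let $Z_{q,D}$ be the probability that the lineage is **false**, when each endogenous fact $f$ is present independently with probability $x_f$. This is a multilinear integer polynomial. We write $Z[f{=}i]$ for the substitution $x_f=i$, and $Z(p)$ for the result of setting all remaining variables to $p$. Throughout, $u:=1-p$.

**Shapley values & SHAP scores.** The Shapley value $\mathsf{Sh}(f)$ is the probability that $f$ turns the lineage from false to true, when the endogenous facts arrive in uniformly random order. For $Z=Z_{q,D}$ and $\theta\in\{1/2,1\}$, define
$$\Phi_\theta(f):=\int_0^\theta\big(Z[f{=}0]-Z[f{=}1]\big)(p)\,dp .$$
The formula of Owen (1972) gives $\mathsf{Sh}(f)=\Phi_1(f)$.

A lineage $\kappa$ is also a Boolean classifier. Under the uniform distribution, its SHAP scores $\mathsf{Sc}$ at the all-zero sample are the Shapley values of the game $S\mapsto\mathbf E[\kappa\mid \mathbf x_S=\mathbf 0]$. If each other feature joins $S$ with probability $\tau$, then it equals 1 with probability $p=(1-\tau)/2$. Adding $f$ to $S$ then changes the expectation by $-\frac12(Z[f{=}0]-Z[f{=}1])(p)$. Owen's formula thus gives $\mathsf{Sc}(f)=-\Phi_{1/2}(f)$.

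Expanding $Z$ on two facts yields
$$\Phi_\theta(f_1)-\Phi_\theta(f_2)=\int_0^\theta\big(Z[f_1{=}0,f_2{=}1]-Z[f_1{=}1,f_2{=}0]\big)(p)\,dp. \tag{1}$$
So the pair $(f_1,f_2)$ acts as a selector between two restrictions of the lineage.

The problem $\mathsf{Rank}(q)$ takes a database and two endogenous facts, and returns one of the two with the larger Shapley value. Ties may be broken arbitrarily. Any algorithm that sorts the facts by Shapley value solves this problem.

**Running example.** Let $\pi_1=\exists x,y.\,R(x)\land S(x,y)$ and $\pi_2=\exists x,y.\,S(x,y)\land T(y)$. We use the queries $q_1=\pi_1\lor\pi_2$ and $q_2=\pi_1\land\pi_2$. The database $D_1$ consists of the endogenous facts $R(1),S(1,2),T(2),S(3,2),R(3)$.

**Example 1.** (Shapley values for $q_1$.) The minterms of $q_1$ on $D_1$ are the four consecutive pairs in this list. The Shapley values are $7/60$, $17/60$, $12/60$, $17/60$ and $7/60$.

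**Safe & unsafe queries.** Dalvi and Suciu (2012) divide UCQs into *safe* and *unsafe* ones, by a decidable criterion. A CQ is *connected* if its atoms are connected through shared variables. It is *ranked* if its variables can be ordered so that every atom lists them in strictly increasing order. A UCQ has a *separator* if one can choose a position in each relation symbol so that, in each CQ, a single variable occupies the chosen position of every atom. We use the following results.

- **(S1)** If $q$ is safe, then its Shapley values are computable in polynomial time (Deutch et al. 2022).
- **(S2)** If $q$ is unsafe, then computing $Z_{q,D}(1/2)$ is #P-hard (Kenig and Suciu 2021, Theorem 2.2).
- **(S3)** A union of connected, ranked, constant-free CQs, over relations of positive arity, is unsafe unless it is equivalent to a UCQ with a separator (Dalvi and Suciu 2012, Section 4).

**Related work.** Dichotomies for *computing* Shapley values were proved for self-join-free CQs (Livshits et al. 2021) and for constant-free unions of connected CQs (Bienvenu, Figueira, and Lafourcade 2024). They do not imply hardness of ranking.

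The closest result on ranking concerns the Banzhaf value. For self-join-free CQs, Abramovich et al. (2024) prove a dichotomy that assumes the hardness of approximately counting independent sets in bipartite graphs. Arenas et al. (2023, Theorem 16) show that comparing SHAP scores of monotone DNF formulas is not in BPP unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their techniques rest on inapproximability, which is unavailable for the Shapley values of UCQs. Comparing power indices across weighted voting games is PP-complete (Faliszewski and Hemaspaandra 2009).

Our proofs borrow several further ideas. Inclusion–exclusion over connected queries and zig-zag databases come from Dalvi and Suciu (2012); see also Amarilli and Ceylan (2022). The determinant test for connectivity, and its use on minimal instances, come from Kenig and Suciu (2021). Padding with single facts and replacing a variable by a disjunction appear in Livshits et al. (2021) and in Kara, Olteanu, and Suciu (2024). Goldberg and Jerrum (2014) recover exact counts from a sign oracle for the Tutte polynomial.

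## 3 Expansions & Deep Clauses

This section locates the part of a query that makes it hard. The proofs of Propositions 1 to 5 are given in the supplemental materials.

**Patterns and clauses.** Fix a finite set $C$ of values. For a fact $f$, let $\mathrm{val}(f)$ be the set of its values outside $C$. The fact is *ground* if this set is empty. A set of facts, or a database, is *proper* if it has no ground facts. The *sum* $S\oplus S'$ of two proper sets or databases is their union, after the values outside $C$ are renamed apart.

A *pattern* is a connected CQ with constants in $C$, in which every atom has a variable and variables range only over values outside $C$. A *clause* is a finite, possibly empty, disjunction of patterns. A *$C$-query* is a monotone Boolean combination of patterns and ground facts.

A UCQ with constants in $C$ is a $C$-query: branch on which variables take which values of $C$, and split each resulting CQ into connected parts. In the same way, a $C$-query is a $C'$-query for every finite $C'\supseteq C$. A *homomorphism* will mean one that fixes $C$ and maps values outside $C$ to values outside $C$. Homomorphisms preserve $C$-queries.

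**Expansions.** For a clause $F$, let $\chi_F(S)$ be 0 if $S$ satisfies $F$, and 1 otherwise. Since patterns are connected,
$$\chi_F(S\oplus S')=\chi_F(S)\chi_F(S'),\qquad Z_{F,D\oplus D'}=Z_{F,D}\,Z_{F,D'}. \tag{2}$$
Let $Q$ be a $C$-query and let $\Gamma$ be a set of ground facts. Writing $1-Q$ as a multilinear polynomial in the functions $\chi_\pi$ of its patterns gives
$$1-Q(\Gamma\cup S)=\sum\nolimits_F\mu_F\,\chi_F(S)\qquad\text{for all proper }S. \tag{3}$$
Here the clauses are pairwise inequivalent and the integers $\mu_F$ are nonzero. We call (3) the *$(C,\Gamma)$-expansion* of $Q$. By (2), the functions $\chi_F$ are distinct characters of a monoid. They are linearly independent by Dedekind's lemma, so the expansion is unique.

**Deep clauses.** A clause is *deep* if, in its lineage on some proper database, one component contains two facts $g_1,g_2$ with $\mathrm{val}(g_1)\cap\mathrm{val}(g_2)=\emptyset$. A $C$-query is *shallow* if none of its $(C',\Gamma')$-expansions with $C'\supseteq C$ contains a deep clause.

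**Example 2.** (Expansion of $q_2$.) With $C=\Gamma=\emptyset$, we have $1-q_2=\chi_{\pi_1}+\chi_{\pi_2}-\chi_{q_1}$. The first two clauses are not deep. The clause $q_1$ is deep, as witnessed by $R(1)$ and $T(2)$ in $D_1$.

**Proposition 1.** If $Q$ is a shallow $C$-query, then $Z_{Q,D}(1/2)$ is computable in polynomial time.

**Proposition 2.** If $F$ is a deep clause, then computing $Z_{F,D}(1/2)$ on proper databases is #P-hard.

**Duplication.** Suppose that a value $v\notin C$ occurs in exactly one endogenous fact $y$. Replace $v$ by $m\ge1$ fresh values, copying every fact that contains $v$. In the lineage of every $C$-query, this replaces $y$ by the disjunction of its $m$ copies. Indeed, after a choice of endogenous facts, the new database is homomorphically equivalent to the old one, with $y$ present iff some copy is. When each copy has probability $p$, the effect is to set $x_y=1-u^m$.

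## 4 Hardness of Ranking

Constants hidden in asymptotic notation may depend on the query.

### 4.1 Databases – Long Chains

A deep clause transmits influence over arbitrarily long distances. Along a minimal chain, this influence has an exact product form.

**Proposition 3.** Let $F$ be a deep clause. Given $N\ge1$ in unary, one can construct in polynomial time a proper database $H$ with $L=O(N)$ endogenous facts, including three facts $y,f,z$, such that the following hold.

(a) Some value in $\mathrm{val}(y)$ occurs in no other endogenous fact, and $\mathrm{val}(f)$ is disjoint from $\mathrm{val}(y)\cup\mathrm{val}(z)$.

(b) Set $x_f=i\in\{0,1\}$, $x_y=s$, $x_z=t$, and all other variables to $p$. Then $Z_{F,H}=A_i(s)B_i(t)$. The factors are affine in $s$ and $t$ respectively, with coefficients in $\mathbb Z[p]$ that are computable in polynomial time. They lie in $[u^L,1]$ for $p,s,t\in[0,1]$.

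(c) There are integers $1\le a,b\le4^L$, $\ \alpha\ge N$, $\ 3\alpha\le\beta\le L$ and $0\le\alpha',\beta'\le L$ such that
$$\Delta_A:=A_0(0)A_1(1)-A_0(1)A_1(0)=\pm a\,p^\alpha u^{\alpha'},$$
$$\Delta_B:=B_0(0)B_1(1)-B_0(1)B_1(0)=\pm b\,p^\beta u^{\beta'}.$$

### 4.2 Databases – Isomorphic Copies

Take two copies of $H$, and compare the two copies of $f$. By symmetry, they are tied. Now treat $y$ and $z$ differently in the two copies. A clause that is not deep cannot connect $f$ to $y$ or $z$, so its contribution to (1) still cancels.

**Example 3.** (Cancellation for $q_2$.) The clauses $\pi_1$ and $\pi_2$ contribute exactly zero. Hence the comparison for $q_2$ is decided by the term $-\chi_{q_1}$ alone, however small its contribution is.

**Proposition 4.** Suppose that some expansion of $q$ contains a deep clause. Then it contains a deep clause $F$ with the following property. For each $N$, with $L,a,b,\alpha,\beta$ as in Proposition 3, there are polynomials $U,V_1,V_2,\ldots\in\mathbb Z[p]$ such that, on $[0,1]$,
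$$u^{3L}\le U\le1,\qquad u^{3L}\le V_m\le1,\qquad |V_{m+1}-V_m|\le p\,u^m. \tag{4}$$
Given a proper database $D$, and integers $N,K,m\ge1$ and $k_1,\ldots,k_r\ge0$ in unary with $0\le r\le K$, one can compute in polynomial time $U$, $V_m$, and a database with two facts $f_1,f_2$ whose scores for $q$ satisfy
$$\frac{\Phi_\theta(f_1)-\Phi_\theta(f_2)}{|\mu_F|}=\int_0^\theta\big(b\,p^\beta V_m-a\,p^\alpha u^mU\big)\,u^K\,W\,Z\,dp, \tag{5}$$
where $W=\prod_{i=1}^r(1+p\,u^{k_i})$ and $Z=Z_{F,D}(p)$.

### 4.3 Comparisons – Exact Counts

The integral in (5) weighs the values of $Z$ near $p=\beta/K$ against its values near $p=\alpha/(K+m)$. The parameter $m$ balances the two terms coarsely, and the factors of $W$ balance them to exponential precision. Each balance gives an almost exact linear equation for $Z$. Varying $K$ gives enough equations to determine it.

**Proposition 5.** Fix $\theta\in\{1/2,1\}$. Let $n$ be sufficiently large, let $N=n^5$, and let $a,b,\alpha,\beta,U,V_m$ be as above. Let $Z\in\mathbb Z[p]$ be an unknown polynomial of degree at most $n$, with $u^n\le Z\le1$ on $[0,1]$. Suppose that an oracle, given $K,m,k_1,\ldots,k_r$ in unary with $r\le K$, correctly reports either that the integral in (5) is $\ge0$ or that it is $\le0$. Then $Z$ can be computed in time polynomial in $n$.

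### 4.4 Comparisons – Facts and Features

The preceding propositions combine into the main result.

**Proposition 6.** Let $q$ be any Boolean UCQ. If $q$ is safe, then $\mathsf{Rank}(q)$ is solvable in polynomial time. If $q$ is unsafe, then $\mathsf{Rank}(q)$ is #P-hard. In both cases, $\mathsf{Rank}(q)$ is polynomial-time equivalent to computing the Shapley values for $q$.

*Proof.* The safe case follows from (S1). Let $q$ be unsafe, and view it as a $C$-query with $C$ its set of constants. If $q$ is shallow, then Proposition 1 and (S2) put every #P function in polynomial time, and hardness is trivial.

Otherwise, take $F$ from Proposition 4. Let $D$ be a proper database with at most $n$ endogenous facts, where we may assume that $n$ is large. If the exogenous facts satisfy $F$, then $Z_{F,D}=0$. If not, then $u^n\le Z_{F,D}(p)\le1$. By (5) with $\theta=1$, an oracle for $\mathsf{Rank}(q)$ supplies the oracle of Proposition 5. We can thus compute $Z_{F,D}(1/2)$, which is #P-hard by Proposition 2.

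Finally, the Shapley values are computable with a #P oracle, by counting permutations, and they determine the ranking. ∎

With $n$ endogenous facts, $n!\,(\mathsf{Sh}(f_1)-\mathsf{Sh}(f_2))$ is a difference of two #P functions. Hence, for unsafe $q$, deciding whether $\mathsf{Sh}(f_1)>\mathsf{Sh}(f_2)$ is PP-complete under Turing reductions.

**Proposition 7.** Given a positive DNF classifier with at most two literals per term, and two features, it is #P-hard to return one with the larger SHAP score. This holds for the uniform distribution and the all-zero sample.

*Proof.* The query $q_1$ is its own deep clause, and its non-constant lineages are such classifiers. Constant lineages give ties. Since $\mathsf{Sc}=-\Phi_{1/2}$, the previous reduction applies with $\theta=1/2$. ∎

## 5 Conclusions

Ranking has been proposed as a way around the cost of computing Shapley values. This paper shows that exact ranking is no easier for any UCQ. Every unsafe UCQ thus has values that are easy to approximate and #P-hard to sort. The reductions are adaptive and use exogenous facts. The paper does not settle the case in which all facts are endogenous, nor ranking by Banzhaf value for general UCQs.

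## A Supplemental Materials

### A.1 Proofs for Expansions & Deep Clauses

**Proof of Proposition 1.** We first show that every clause $F$ in a $(C,\Gamma)$-expansion of a shallow $Q$ is itself shallow. Evaluate (3) at sums $S\oplus X$ and use (2). By linear independence, there are finitely many proper sets $X_j$ and rationals $\lambda_j$ with
$$\chi_F(S)=\sum\nolimits_j\lambda_j\big(1-Q(\Gamma\cup(S\oplus X_j))\big)\qquad\text{for all proper }S.$$

Take $C'\supseteq C$ and a set $\Gamma'$ of facts that are ground for $C'$. We may drop from $\Gamma'$ the facts that are ground for $C$, since $F$ ignores them. Rename the $X_j$ so that they avoid $C'\setminus C$. Then, for every $S$ that is proper for $C'$,
$$\chi_F(\Gamma'\cup S)=\sum\nolimits_{F'}\mu_{F'}\Big(\sum\nolimits_j\lambda_j\chi_{F'}(X_j)\Big)\chi_{F'}(S),$$
where $F'$ ranges over the $(C',\Gamma\cup\Gamma')$-expansion of $Q$. By uniqueness, the $(C',\Gamma')$-expansion of $F$ uses only these clauses, and none of them is deep.

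We now describe the algorithm, by induction on a bound $h$ for $|\mathrm{val}(f)|$ over the endogenous facts. There are boundedly many ground facts, so we enumerate the possible sets $\Gamma$ of present ground facts. If $h=0$, this suffices. Otherwise, by (3), it remains to compute $Z_{F,D'}(1/2)$ for each clause $F$ of each expansion, where $D'$ is the proper part of $D$.

The minterms have bounded size and can be listed in polynomial time. If the empty set is a minterm, the answer is 0. Otherwise, the answer is a product over the components. The factor of a component is obtained by deleting all endogenous facts outside it.

Pick a fact $g$ in the component. As $F$ is not deep, every fact of the component contains a value of $\mathrm{val}(g)$. So it has at most $h-1$ values outside $C'=C\cup\mathrm{val}(g)$. We recurse on the shallow $C'$-query $F$.

The recursion depth is at most the maximum arity, and each call makes $O(|D|)$ further calls. Up to renaming of values, only finitely many queries and expansions occur. The running time is therefore polynomial. ∎

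**Proof of Proposition 2.** Let the database $P$ and the facts $g_1,g_2$ witness that $F$ is deep. Order the values of $P$ outside $C$. For each fact $g$ of $P$, introduce a relation symbol $R_g$ whose positions are indexed by $\mathrm{val}(g)$, in increasing order.

Let $\Psi$ map the fact $R_g((c_v)_{v\in\mathrm{val}(g)})$ to the fact obtained from $g$ by replacing each $v\in\mathrm{val}(g)$ with the new value $(v,c_v)$. This map is injective, and its images are not ground. Define the query $F^*(S):=F(\Psi(S))$.

A match of a pattern $\pi$ in $\Psi(S)$ projects, on first coordinates, to a match $\eta$ of $\pi$ in $P$. For each pattern $\pi$ of $F$ and each such $\eta$, form a CQ as follows. Identify any two variables that share an atom and have the same image under $\eta$. Then replace each atom $\xi$ by $R_{\eta(\xi)}$, applied to the variables of $\xi$ in the order of their images. The matches of this CQ in $S$ are exactly the second coordinates of the matches of $\pi$ that project to $\eta$. Hence $F^*$ is the union of these CQs. They are connected and constant-free, and they are ranked by the order of the images under $\eta$.

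Suppose that $F^*$ were equivalent to a UCQ with a separator. Then all facts of a minterm would carry the same value in their chosen positions, and so would all facts of a component. Consider the database with the facts $R_g((v)_{v\in\mathrm{val}(g)})$, each endogenous iff $g$ is. Its image under $\Psi$ is isomorphic to $P$. So the facts corresponding to $g_1$ and $g_2$ lie in one component, and they share no value. This is a contradiction.

By (S3), $F^*$ is unsafe. Since $Z_{F^*,D}=Z_{F,\Psi(D)}$, the claim follows from (S2). ∎

### A.2 Proofs for Databases

For two endogenous facts $y,z$ and $Z=Z_{F,D}$, let
$$\Delta_{yz}:=Z[y{=}0,z{=}0]\,Z[y{=}1,z{=}1]-Z[y{=}0,z{=}1]\,Z[y{=}1,z{=}0].$$
We use the following test (Kenig and Suciu 2021, Lemma 1.2):
$$\Delta_{yz}\text{ is a nonzero polynomial}\iff y\text{ and }z\text{ lie in the same component}. \tag{6}$$

For completeness, here is a proof. If $y$ and $z$ lie in different components, then they occur in different factors of $Z$, and $\Delta_{yz}=0$. Otherwise, let $Y$ be the factor belonging to their component. It is irreducible. Indeed, two proper factors would have disjoint variables. Scaled to equal 1 at the origin, they would be 0/1-valued on the cube, and they would split the minterms of the component into two groups on disjoint variables. Now $\Delta_{yz}$ is a nonzero multiple of $Y\,\partial_y\partial_zY-\partial_yY\,\partial_zY$. If this vanished, then $Y$ would divide one of the nonzero polynomials $\partial_yY$ and $\partial_zY$, which have smaller degree.

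**Proof of Proposition 3.** Let $w$ bound the number of atoms in a pattern of $F$. Let $P,g_1,g_2$ witness that $F$ is deep. After deleting the other endogenous facts, we may assume that $P$ has a single component. The sets $\mathrm{val}(\cdot)$ are not all equal along a path from $g_1$ to $g_2$. Hence
$$\text{some minterm }e\text{ contains facts }c,d\text{ with a value }v\in\mathrm{val}(d)\setminus\mathrm{val}(c). \tag{7}$$

*Step 1: a long chain.* Take $\ell$ copies of $P$, disjoint outside $C$, where $\ell=O(N)$ is chosen in Step 3. Glue copies $i$ and $i+1$ by identifying corresponding values of $\mathrm{val}(g_1)$ if $i$ is odd, and of $\mathrm{val}(g_2)$ if $i$ is even.

The chain maps homomorphically onto $P$, preserving the status of each fact. So every minterm of a copy remains a minterm of the chain: a satisfying proper subset would project to a satisfying proper subset in $P$. Consecutive copies share a copy of $g_1$ or $g_2$. The chain therefore has a single component.

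Let the *level* of a fact be the index of the first copy containing it. Since $\mathrm{val}(g_1)$ and $\mathrm{val}(g_2)$ are disjoint, each value outside $C$ belongs to one copy or to two consecutive copies. Thus each such value occurs in $O(1)$ facts, and each match of a pattern lies within $w$ consecutive levels. The latter then holds for each minterm, even after some facts are fixed.

*Step 2: an end that can be duplicated.* Consider $e,c,d,v$ from (7) in the first copy, and let $v'$ be a fresh value. For a fact $g$ containing $v$, let $g'$ be $g$ with $v$ replaced by $v'$, and give it the level of $g$. Add $g'$ as an exogenous fact for every exogenous $g$ containing $v$. The homomorphism $v'\mapsto v$ shows that the lineage is unchanged.

Next, for the facts $g\in e$ that contain $v$, add the facts $g'$ as exogenous, one at a time. Once all are added, the facts of $e$ that avoid $v$ satisfy the lineage. They form a proper subset of $e$, so the lineage has changed. The empty set still does not satisfy it, because $v'\mapsto v$ maps the exogenous facts into the old exogenous facts together with $e\setminus\{c\}$.

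Stop at the first addition that changes the lineage. Call the added fact $y$, and make it endogenous. Setting $y=0$ gives the old lineage, so all old minterms persist. Moreover, $y$ belongs to a minterm other than $\{y\}$, so there is still a single component. The only endogenous fact containing $v'$ is $y$. The bounds on levels and occurrences from Step 1 remain valid.

*Step 3: minimization.* Let $z$ be an endogenous fact of the last copy. While some fact other than $y,z$ can be fixed to 0 or 1 with $y$ and $z$ staying in one component, fix it. This takes polynomial time. Let $H$ be the result, and let $L$ be its number of endogenous facts.

By (6), $\Delta_{yz}$ is nonzero, and it vanishes when any of its $L-2$ variables is set to 0 or 1. Its degree in each variable is at most 2. Therefore
$$\Delta_{yz}=\lambda\prod\nolimits_{g\ne y,z}x_g(1-x_g) \tag{8}$$
for an integer $\lambda\neq0$. Evaluating at $1/2$ gives $|\lambda|\le4^L$.

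The distance from $y$ to $z$ is at least $(\ell-2)/w$. Only $O(1)$ facts share a value outside $C$ with $y$ or $z$. So a shortest path from $y$ to $z$ contains a fact $f$ that shares no such value, at a distance $j$ from $y$ with $N<j\le N+O(1)$. We take $\ell=O(N)$ large enough for this, and for the distance from $f$ to $z$ to exceed $3wj$. Then $L=O(N)$, and (a) holds.

*Step 4: factorization.* By minimality, fixing $f$ to either $i\in\{0,1\}$ separates $y$ from $z$. Write $Z_{F,H}[f{=}i]=A_iB_i$, where $A_i$ is the factor of the component of $y$, and $B_i$ is the product of the other factors. For now, these are multivariate polynomials. The factor $A_i$ does not involve $x_z$, and $B_i$ does not involve $x_y$.

The facts $y,f,z$ are pairwise non-adjacent and none is isolated. So $\{y,f,z\}$ contains no minterm, and $A_i=B_i=1$ whenever all other facts are absent. This gives the lower bound $u^L$ in (b). Each level has $O(1)$ facts, and each minterm lies within $w$ consecutive levels. Dynamic programming over the levels thus computes the polynomials in (b).

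The matrix whose determinant is $\Delta_{yz}$ has entries $(1-x_f)A_0(s)B_0(t)+x_fA_1(s)B_1(t)$, for $s,t\in\{0,1\}$. Hence
$$\Delta_{yz}=x_f(1-x_f)\,\Delta_A\Delta_B.$$
By (8) and unique factorization over $\mathbb Z$,
$$\Delta_A=\pm a\prod\nolimits_{g\in I}x_g\prod\nolimits_{g\in I'}(1-x_g)$$
for some sets $I,I'$ of facts other than $y,f,z$, and a positive divisor $a$ of $\lambda$. The same holds for $\Delta_B$. This gives the forms in (c), with $\alpha=|I|$.

It remains to bound the exponents. We have $\Delta_{yf}=\Delta_AB_0B_1$, and $B_0B_1$ equals 1 at the origin. By (6), deleting a set of facts other than $y,f$ separates $y$ from $f$ iff that set meets $I$. Deletion creates no new minterms.

Deleting everything outside $I\cup\{y,f\}$ thus leaves a path from $y$ to $f$, so $\alpha\ge j-1\ge N$. Deleting everything outside the $j$ minterms along a shortest path also leaves a path, so $\alpha\le wj$. The first argument, applied to $f$ and $z$, gives $\beta\ge3wj\ge3\alpha$. ∎

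**Proof of Proposition 4.** Among the deep clauses of the given $(C,\Gamma)$-expansion, choose $F$ with $\chi_F$ maximal in the pointwise order. For each other deep clause $F'$, some proper set satisfies $F'$ but not $F$. Let $X$ be the sum of these sets. By (2), $X$ satisfies every deep clause of the expansion except $F$.

Take two copies $H_1,H_2$ of $H$, and let $f_1,f_2$ be their copies of $f$. In $H_1$, duplicate $y$ into $m$ facts, so that in effect $x_y=s:=1-u^m$. In $H_2$, fix $y$ to 1. In $H_i$, fix $z$ to $t_i$, where $\{t_1,t_2\}=\{0,1\}$ is chosen below. For a proper database $D'$, consider
$$\Gamma\cup(X\oplus H_1\oplus H_2\oplus D'),$$
with $\Gamma$ and $X$ exogenous.

For a clause $F'$, let $Z'(x_y,x_f,x_z)$ denote $Z_{F',H}$ with the other variables set to $p$. By (2) and (3), the contribution of $F'$ to the integrand of (1) is
$$\mu_{F'}\,\chi_{F'}(X)\,Z_{F',D'}(p)\,\big[Z'(s,0,t_1)Z'(1,1,t_2)-Z'(s,1,t_1)Z'(1,0,t_2)\big].$$
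If $F'\ne F$ is deep, then $\chi_{F'}(X)=0$. If $F'$ is not deep, then the component of $f$ contains neither $y$ nor $z$, by Proposition 3(a). In that case $Z'$ is a function of $x_f$ times a function of $(x_y,x_z)$, and the bracket vanishes.

For $F'=F$, the bracket equals
$$\begin{aligned}
&\big[A_0(s)A_1(1)-A_1(s)A_0(1)\big]B_0(t_1)B_1(t_2)+A_1(s)A_0(1)\big[B_0(t_1)B_1(t_2)-B_1(t_1)B_0(t_2)\big]\\
&\quad=u^m\Delta_A\,B_0(t_1)B_1(t_2)+(t_2-t_1)\,\Delta_B\,A_1(s)A_0(1).
\end{aligned}$$
Choose $t_1,t_2$ so that the two summands have opposite signs. The bracket is then $\pm(b\,p^\beta V_m-a\,p^\alpha u^mU)$, with a known sign, where
$$U=u^{\alpha'}B_0(t_1)B_1(t_2),\qquad V_m=u^{\beta'}A_1(1-u^m)A_0(1).$$
The bounds (4) follow from Proposition 3(b). For the last one, note that the slope of $A_1$ has absolute value at most 1.

It remains to choose $D'$. Starting from $P$ and (7), delete the endogenous facts outside $e$, and fix the facts of $e\setminus\{c,d\}$ to 1. The lineage of $F$ becomes $c\land d$. Fixing $d$ to 1 gives a database with polynomial $u$. Duplicating $d$ into $k+1$ facts instead gives one with polynomial $u+p\,u^{k+1}=u(1+p\,u^k)$.

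Let $D'$ be the sum of $D$, of $K-r$ databases of the first kind, and of one database of the second kind for each $k_i$. Then $Z_{F,D'}(p)=u^KWZ$. Exchanging the names $f_1,f_2$ if necessary gives (5). ∎

### A.3 Proof for Comparisons

**Proof of Proposition 5.** Asymptotic notation refers to $n\to\infty$, and is uniform in $Z$ and in the parameters chosen below. Recall that $\alpha,\beta=\Theta(N)$ and $1\le a,b\le2^{O(N)}$.

*Step 1: an estimate.* Call a function $\varphi$ *flat* if $u^{N^2}\le\varphi\le u^{-N^2}$ on $[0,1)$. For flat $\varphi$ and integers $0\le j=O(N)$ and $k\ge N^4$,
$$\int_0^\theta p^ju^k\varphi\,dp=\big(1+O(1/N)\big)\frac{j!}{k^{j+1}}. \tag{9}$$
To see this, use $\int_0^1p^ju^{k'}dp=j!/\big((k'+1)\cdots(k'+j+1)\big)$ with $k'=k\pm N^2$. Each of the $O(N)$ factors in the denominator is $k(1+O(N^{-2}))$. The interval $[1/2,1]$ contributes at most $2^{-k/2}$, which is absorbed in the error term.

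If $W$ has at most $N^2$ factors, then $1\le W\le u^{-N^2}$. By (4), the products $UW$, $V_mW$, $UWZ$ and $V_mWZ$ are then flat.

*Step 2: coarse balancing.* Steps 2 and 3 are run for every integer $K\in[\beta N^3,\beta N^4]$. Write $M=K+m$, and let $\delta(M,W)$ be the integral in (5). Define $T$, $M_*$ and $\gamma$ by
$$T=\frac{b\,\beta!}{K^{\beta+1}}=\frac{a\,\alpha!}{M_*^{\alpha+1}},\qquad\gamma(k)=\frac{a\,(\alpha+1)!}{k^{\alpha+2}}.$$
Stirling's formula gives $M_*=\Theta\big(\alpha\,(K/\beta)^{(\beta+1)/(\alpha+1)}\big)$. The exponent is bounded and at least 2. Hence
$$M_*=\Omega(KN^3),\qquad M_*\le N^{O(1)}.$$
For $k=\Theta(M_*)$ and $k'=\Omega(KN^2)$, we have
$$\gamma(k)\ge2^{-O(N)}T,\qquad\frac{b\,(\beta+1)!}{(k')^{\beta+2}}\le N^{-N}T=o(\gamma(k)). \tag{10}$$

By (9),
$$\delta(M,1)=(1+o(1))\,T-(1+o(1))\,T\,(M_*/M)^{\alpha+1}.$$
This is negative at $M=\lceil M_*/2\rceil$ and positive at $M=\lceil2M_*\rceil$. Scanning this range, we find an $M$ for which the oracle reports $\delta(M-1,1)\le0$ and $\delta(M,1)\ge0$. Fix this $M$. The second inequality gives
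$$a\,\alpha!/M^{\alpha+1}\le2T. \tag{11}$$
Moreover, by (4), (9) and (10),
$$\delta(M,1)\le\delta(M,1)-\delta(M-1,1)\le\int_0^\theta\big(a\,p^{\alpha+1}+b\,p^{\beta+1}\big)u^{M-1}dp=(1+o(1))\,\gamma(M).$$

*Step 3: fine balancing.* Let $k_0=\lceil M/\alpha\rceil$, which is $\Omega(KN^2)$. Suppose that $k_0\le k\le M$ and that $W$ has at most $N^2$ factors. By (9) and (10),
$$\begin{aligned}
\delta(M,W)-\delta\big(M,W(1+pu^k)\big)&=\int_0^\theta\big(a\,p^{\alpha+1}u^{M+k}U-b\,p^{\beta+1}u^{K+k}V_m\big)WZ\,dp\\
&=(1+o(1))\,\gamma(M+k).
\end{aligned}\tag{12}$$
Start with $W=1$. For $k=k_0,\ldots,M$ in turn, keep multiplying $W$ by $1+pu^k$ as long as the oracle reports that the resulting $\delta$ is $\ge0$.

Throughout round $k$, we have $0\le\delta(M,W)\le3\gamma(M+k)$. This holds initially, since $\gamma(M)/\gamma(M+k_0)=(1+k_0/M)^{\alpha+2}\to\exp(1)<3$. When round $k$ ends, (12) gives $\delta(M,W)\le(1+o(1))\gamma(M+k)$, which is at most $3\gamma(M+k+1)$.

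So, by (12), every accepted factor removes at least a quarter of $\delta$. A factor can be accepted only while $\delta\ge\gamma(2M)/2$, and initially $\delta\le2\gamma(M)=2^{\alpha+3}\gamma(2M)$. Hence only $O(N)$ factors are accepted. By induction, $W$ never reaches $N^2$ factors, so (12) and the condition $r\le K$ hold throughout. At the end, (11) gives
$$0\le\delta(M,W)\le2\gamma(2M)\le2^{-N}T.$$

*Step 4: a linear program.* Using the final $M$ and $W$, define two positive measures on $[0,\theta]$:
$$d\omega_K=T^{-1}b\,p^\beta u^KV_mW\,dp,\qquad d\omega'_K=T^{-1}a\,p^\alpha u^MUW\,dp.$$
Let $\Lambda_K(Y)=\int Y\,d\omega_K-\int Y\,d\omega'_K$. On polynomials of degree at most $n$, this is a linear form whose rational coefficients are computable in polynomial time. By Step 3, $Y=Z$ satisfies
$$Y(0)=1,\qquad|\Lambda_K(Y)|\le2^{-N}\quad\text{for all }K.$$
Use linear programming to find any solution $Y$ of degree at most $n$. We show that rounding its coefficients to the nearest integers gives $Z$.

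*Step 5: stability.* Let $E=Y-Z$, and suppose that $E\neq0$. Put $\nu=2n^2$. The inequality of A. A. Markov (see Borwein and Erdélyi 1995) states that, on an interval of length $l$, a polynomial $E$ of degree at most $n$ satisfies $\max|E'|\le(\nu/l)\max|E|$.

Let $p_0$ maximize $|E|$ on $[0,N^{-3}]$, and let $\rho=E(p_0)$. Since $E(0)=0$, Markov's inequality gives $p_0\ge N^{-3}/\nu\ge N^{-4}$. Thus $K=\lceil\beta/p_0\rceil$ is one of the values used above, and $\beta\le Kp_0\le\beta+1$.

Put $\tau=p/p_0$ and $\psi(\tau)=E(p_0\tau)/\rho$. Then $\psi(0)=0$ and $\psi(1)=1$. On $[0,1]$ we have $|\psi|\le1$, and so $|\psi'|\le\nu$. For $\tau\ge1$, let $\sigma(\tau)=\max_{[0,\tau]}|\psi|$. Markov's inequality gives $|\psi'(\tau)|\le\nu\sigma(\tau)/\tau$. Hence $\sigma(\tau)\le1+\int_1^\tau\nu\sigma(x)\,dx/x$. Grönwall's inequality yields $\sigma(\tau)\le\tau^\nu$, and so $|\psi'(\tau)|\le\nu\tau^{\nu-1}$. Integrating, we obtain for all $\tau\ge0$
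$$|\psi(\tau)-1|\le\nu|\tau-1|+|\tau^\nu-1|,\qquad|\psi(\tau)|\le\nu\tau+\tau^\nu. \tag{13}$$

Note that $\nu^2/N=4/n\to0$. For $0\le j\le2\nu$, estimate (9) gives
$$\int\tau^j\,d\omega_K=\big(1+O(1/N)\big)\frac{(\beta+1)\cdots(\beta+j)}{(Kp_0)^j}=1+O\Big(\frac{j^2+1}{N}\Big).$$
Therefore $\int(\tau^j-1)^2\,d\omega_K=O(j^2/N)$ for $1\le j\le\nu$. By (13) and the Cauchy–Schwarz inequality,
$$\int\psi\,d\omega_K=1+O(\nu/\sqrt N)=1+o(1).$$

On the other hand, $Mp_0=\Omega(\beta N^3)$. For $1\le j\le\nu$, estimates (9) and (11) give
$$\int\tau^j\,d\omega'_K\le3\Big(\frac{\alpha+j}{Mp_0}\Big)^j=O(N^{-3}).$$
By (13), $\int|\psi|\,d\omega'_K=o(1)$.

It follows that $\Lambda_K(E)=(1+o(1))\rho$. Since $|\Lambda_K(E)|\le2^{1-N}$, we get $|\rho|\le2^{2-N}$. Applying Markov's inequality repeatedly on $[0,N^{-3}]$ bounds every coefficient of $E$ in absolute value by
$$(\nu N^3)^n\,2^{2-N}=2^{O(n\log n)-n^5}<\tfrac12.$$
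As $Z$ has integer coefficients, rounding $Y$ recovers it. The number of oracle calls and all their parameters are polynomial in $n$. ∎
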